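\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cond}{{\rm cond}}
\newcommand{\tr}{{\rm tr}\,}

\title{Anderson acceleration with finite history and freely varying mixing parameters on definite linear problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Anderson acceleration with a sufficiently large finite depth $m$ converges on linear problems with a definite matrix $A$, without any contraction hypothesis. The mixing parameters $\beta_n$ may change arbitrarily from step to step, provided that $\beta_nA$ has negative definite symmetric part and $0<\tau\le|\beta_n|\,\|A\|\le T$. If $A$ is symmetric, $\tau\le1$ and $T\ge2$, then any depth $m\ge\min\{18(T-1)/\sqrt\tau,\;5(T-1)^2\}$ suffices, whatever the order and the condition number of $A$. The exact threshold for $|\beta_n|\,\|A\|$ on symmetric problems is $m+2$ for constant parameters, and $3$ for varying parameters when $m=1$. Thus, for fixed $\tau$, linear growth of the depth in $T$ is optimal. The examples behind these sharpness statements use either a prescribed initial history or $m+1$ large initial parameters. For nonsymmetric definite $A$ we give a sufficient depth that is independent of the order of $A$ but exponentially large, and we show that exponential growth is unavoidable if all initial histories are allowed. With bounded coefficients, the results give local convergence on noncontractive nonlinear problems.
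\end{abstract}

\section{Introduction}
Anderson acceleration \cite{And} solves an equation $f(x)=0$ by combining the last $m+1$ iterates so that the combined residual is small, and then moving along that residual with a step length $\beta_n$, the mixing parameter. For linear problems and $m=\infty$ it is closely related to GMRES \cite{WN}. Potra and Engler \cite{PE} showed that in this case the mixing parameters are immaterial. In particular, if the matrix is definite, every sequence of nonzero parameters leads to the solution. They also pointed out, on numerical evidence, that the parameters do matter when $m$ is finite, which is the case used in practice.

The a priori convergence theorems that we know for the unmodified method with finite $m$ assume that the underlying fixed point iteration is a contraction. This is true of the basic theorem of Toth and Kelley \cite{TK} and of the sharper results in \cite{GLZ,LZ}. For a symmetric matrix $A$ it means $|\beta|\,\|A\|<2$, however long the history is. The estimates of \cite{PR} allow noncontractive maps, but involve the gain of each least squares problem, which is known only after the step. Restarted and alternating variants \cite{WBLY,HL} are different algorithms, and \cite{CV} treats one particular rule for choosing $\beta_n$.

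In this paper we determine how much of the freedom found in \cite{PE} survives with finite history. Let $A$ be definite, let $\beta_n$ have the sign of a descent step, and let $0<\tau\le|\beta_n|\,\|A\|\le T$. Nothing else is assumed about the parameters, so they may be adaptive, random or adversarial. Our main result, Theorem~\ref{t:main}, states that for symmetric $A$, $\tau\le1$ and $T\ge2$, the method converges linearly as soon as
\[
m\ge\min\{18(T-1)/\sqrt\tau,\ 5(T-1)^2\}.
\]
The residuals need not be monotone. Under the first bound, what decreases is the median of the predicted residual norms over consecutive blocks of steps. For constant parameters, and for varying parameters with $m=1$, we find the exact threshold, which is $m+2$. For nonsymmetric definite matrices a depth independent of the dimension still suffices, but our bound is exponential. Section~\ref{s:ex} shows that the linear and the exponential growth are both necessary when the initial history is arbitrary. In the symmetric case it also gives an example with a single starting point and $m+1$ large initial parameters. The last section treats nonlinear problems locally, under a bound on the coefficients. Our estimates establish convergence and do not assert the speed of GMRES. We have not determined the best constants in the main theorem, nor whether its dependence on $\tau$ is necessary.

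\section{Simple mixing}
Let $A$ be a real nonsingular $N\times N$ matrix and let $x^*$ solve
\begin{equation}\label{lin}
Ax+b=0 .
\end{equation}
We write $r_n=Ax_n+b$, use the Euclidean inner product and norm, and assume exact arithmetic. We call $A$ \emph{definite} if $A+A^T$ is positive definite or negative definite, and we put $\varsigma=1$ in the first case and $\varsigma=-1$ in the second. For definite $A$ we normalize the matrix and the mixing parameters by
\begin{equation}\label{norm}
S=\frac{\varsigma A}{\|A\|},\qquad t_n=-\varsigma\beta_n\|A\|,\qquad \ell=\min_{\|x\|=1}\ip{x}{Sx}\in(0,1].
\end{equation}
Then $\|S\|=1$ and $I+\beta_nA=I-t_nS$. If $A$ is symmetric, $\ell=1/\cond(A)$.

Simple mixing is the iteration $x_{n+1}=x_n+\beta_nr_n$, whose residuals satisfy $r_{n+1}=(I-t_nS)r_n$. For symmetric $A$ and $t_n\equiv t$ it converges from every starting point exactly when $0<t<2$. We are interested in much larger values of $t_n$.

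\section{Anderson mixing with finite history}
We use the following form of the method.

\medskip
\noindent{\it Anderson mixing of depth $m$.} Given $f:\R^N\to\R^N$, a point $x_0$, parameters $\beta_0,\beta_1,\dots$, an integer $m\ge1$ and a bound $\Lambda\in[1,\infty]$, for $n=0,1,\dots$:

\smallskip
1. Set $m_n=\min\{m,n\}$ and choose $\alpha_0,\dots,\alpha_{m_n}$ to minimize
\[
\Big\|\sum_{i=0}^{m_n}\alpha_if(x_{n-i})\Big\|\quad\mbox{subject to}\quad\sum_i\alpha_i=1,\quad\sum_i|\alpha_i|\le\Lambda .
\]

2. Set $\bar x_{n+1}=\sum_i\alpha_ix_{n-i}$, $\ u_n=\sum_i\alpha_if(x_{n-i})$, and $x_{n+1}=\bar x_{n+1}+\beta_nu_n$.

\medskip
The ordinary method has $\Lambda=\infty$. Finite bounds are considered in \cite{TK}, and $\Lambda=1$ gives the variant with nonnegative coefficients studied in \cite{CK}. We call $u_n$ the \emph{predicted residual}, and the vectors $f(x_{n-i})$ the \emph{window}. We also allow a \emph{prescribed history}, where $x_{-m},\dots,x_0$ are given and $m_n=m$ for all $n$.

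Let $f(x)=Ax+b$ and $\Lambda=\infty$. We shall use the following result of \cite{PE}: if $m=\infty$, all $\beta_n$ are nonzero, and the GMRES residual norms decrease strictly until they vanish, then $u_n$ is the $n$th GMRES residual. The last hypothesis holds for definite $A$, since a GMRES residual $r$ that is repeated satisfies $\ip{r}{Ar}=0$.

Definiteness cannot be dropped from our results. If $A$ is not definite, there is $r_0\ne0$ with $\ip{r_0}{Ar_0}=0$. Let $\beta_n$ alternate between two distinct nonzero values. Then for $n\ge1$ the affine hull of the window is the line $r_0+\R Ar_0$, so $u_n=r_0$ for all $n$ and every depth.

From now on $A$ is definite. The convergence proofs use only the optimality condition of step 1, which is also the starting point of \cite{GLZ,LZ}.

\begin{definition}\label{d:adm}
Sequences $(r_n)_{n\ge0}$, $(u_n)_{n\ge0}$ are \emph{$m$-admissible} for the parameters $(t_n)$ if
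\begin{equation}\label{adm}
r_{n+1}=(I-t_nS)u_n,\qquad \ip{u_n}{r_i-u_n}\ge0\quad\mbox{for }\max\{0,n-m\}\le i\le n .
\end{equation}
A compact interval $\mathcal I$ is \emph{$m$-stable} for $A$ if there are $C$ and $\theta<1$ such that $\|r_n\|\le C\theta^n\|r_0\|$ for all $m$-admissible sequences whose parameters $t_n$ lie in $\mathcal I$. A set of nonnegative indices is \emph{linked} if any two of its elements differ by at most $m+1$.
\end{definition}

Throughout, $s_n=\|u_n\|^2$.

\begin{proposition}\label{p:basic}
On problem (\ref{lin}), Anderson mixing of depth $m$ produces $m$-admissible sequences, for every $\Lambda$ and every initial history. All $m$-admissible sequences satisfy:
\begin{enumerate}
\item[a)] $\|u_n\|\le\|r_i\|$ for $\max\{0,n-m\}\le i\le n$;
\item[b)] for $0<k-j\le m+1$,
\begin{equation}\label{pair}
s_j-s_k\ge\|u_j-u_k\|^2+2t_j\ip{u_k}{Su_j}.
\end{equation}
\end{enumerate}
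\end{proposition}
\begin{proof}
We have $u_n=A\bar x_{n+1}+b$, which gives the first relation in (\ref{adm}). The vector $u_n$ has least norm in a convex set that contains the window, which gives the second, with equality if $\Lambda=\infty$. Part a) follows from the Cauchy--Schwarz inequality. For b), use (\ref{adm}) with $n=k$ and $i=j+1$:
\[
s_j-s_k-\|u_j-u_k\|^2=2\ip{u_k}{u_j-u_k}\ge2t_j\ip{u_k}{Su_j}.
\]
\end{proof}

A tail of an admissible sequence is admissible. Hence, for convergence, the hypotheses on $t_n$ below need only hold from some index on.

\section{Convergence analysis in the symmetric case}
In this section $A$ is symmetric, so that $\ell I\preceq S\preceq I$, and the sequences are $m$-admissible. Put
\[
v_n=S^{1/2}u_n,\qquad\sigma_n=\|v_n\|^2\ge\ell s_n .
\]
Since $\|u_j-u_k\|\ge\|v_j-v_k\|$, inequality (\ref{pair}) gives
\begin{equation}\label{sym}
s_j-s_k\ge\sigma_j+\sigma_k+2(t_j-1)\ip{v_j}{v_k},\qquad0<k-j\le m+1 .
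\end{equation}
Our first observation is that a lack of progress between two steps forces an obtuse angle.

\begin{proposition}\label{p:obtuse}
Let $0<\tau\le1$, $t_j\ge\tau$ and $0<k-j\le m+1$. If $s_j-s_k<\tau(\sigma_j+\sigma_k)$, then $t_j>1$ and $\ip{v_j}{v_k}<0$.
\end{proposition}
\begin{proof}
The right side of (\ref{sym}) equals $(1-t_j)\|v_j-v_k\|^2+t_j(\sigma_j+\sigma_k)$. If $t_j\le1$, this is at least $\tau(\sigma_j+\sigma_k)$. Therefore $t_j>1$, and then $2(t_j-1)\ip{v_j}{v_k}<(\tau-1)(\sigma_j+\sigma_k)\le0$.
\end{proof}

Only a few mutually obtuse vectors can point in roughly the same direction. We turn this into a count of steps.

\begin{proposition}\label{p:count}
Let $0<\tau\le1$, and let $K$ be a linked set with $t_k\ge\tau$ for $k\in K$. Let $E$ be an upper bound or a lower bound for $\{s_k:k\in K\}$, and put $d_k=|s_k-E|$. If a vector $z$ and a number $\delta>0$ satisfy
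\begin{equation}\label{cap}
2\ip{z}{v_k}\ge\delta+d_k+\sigma_k,\qquad k\in K,
\end{equation}
then $|K|\le4\|z\|^2/(\tau\delta)$.
\end{proposition}
\begin{proof}
By (\ref{cap}), $\sigma_k>0$ on $K$. For $x\ge0$ let
\[
K_x=\{k\in K:\ d_k\le x\le d_k+\tau\sigma_k\}.
\]
If $j<k$ both belong to $K_x$, then $|s_j-s_k|=|d_j-d_k|<\tau(\sigma_j+\sigma_k)$. Hence $\ip{v_j}{v_k}<0$ by Proposition~\ref{p:obtuse}. The vector $y=\sum_{k\in K_x}\sigma_k^{-1}\ip{z}{v_k}v_k$ has positive coefficients, so
\[
\|y\|^2\le\sum_{k\in K_x}\frac{\ip{z}{v_k}^2}{\sigma_k}=\ip{z}{y}\le\|z\|\,\|y\| .
\]
The sum is therefore at most $\|z\|^2$, as in Bessel's inequality. With (\ref{cap}) we get
\begin{equation}\label{bessel}
\sum_{k\in K_x}\frac{(\delta+d_k+\sigma_k)^2}{4\sigma_k}\le\|z\|^2,\qquad x\ge0 .
\end{equation}
Multiply (\ref{bessel}) by $(\delta+x)^{-2}$ and integrate over $x\ge0$. The right side becomes $\|z\|^2/\delta$. Since
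\[
\int_{d_k}^{d_k+\tau\sigma_k}\frac{dx}{(\delta+x)^2}\ge\frac{\tau\sigma_k}{(\delta+d_k+\sigma_k)^2},
\]
each $k\in K$ contributes at least $\tau/4$ to the left side.
\end{proof}

The next proposition shows that many small values of $s_n$ cannot be followed, within the reach of the history, by many large ones.

\begin{proposition}\label{p:sep}
Let $0<\tau\le1$, $T\ge2$ and $\tau\le t_n\le T$ for all $n$. Put $B=T-1$ and $\eta=\tau\ell/5$. Let $J$ and $K$ be nonempty sets such that $J\cup K$ is linked and $\max J<\min K$. If
\begin{equation}\label{fail}
(1+\eta)\min_{k\in K}s_k>\max_{j\in J}s_j ,
\end{equation}
then
\begin{enumerate}
\item[a)] $|J|\,|K|\le20B^2/\tau$;
\item[b)] $|J|\le5B^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $E=\max_Js_j$ and $E'=\min_Ks_k$. Put $d_j=E-s_j$ on $J$, $d_k=s_k-E'$ on $K$, and $h_i=\sigma_i+d_i$ on $J\cup K$. For $j\in J$ and $k\in K$ we have $E-E'<\eta E'\le\tau\sigma_k/5$, and therefore
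\[
s_j-s_k<\tau\sigma_k/5-d_j-d_k .
\]
Proposition~\ref{p:obtuse} gives $t_j>1$ and $\ip{v_j}{v_k}<0$. In particular, $\sigma_i>0$ on $J\cup K$. Since $t_j-1\le B$, (\ref{sym}) yields
\begin{equation}\label{cross}
-2B\ip{v_j}{v_k}\ge\sigma_j+\sigma_k-(s_j-s_k)\ge h_j+\tfrac45h_k,\qquad j\in J,\ k\in K .
\end{equation}

We now find a short average of the vectors $v_j$, $j\in J$. Let $\epsilon=4/|J|$. Among all probability vectors $(\lambda_j)_{j\in J}$ choose one that minimizes $\|z\|^2-\epsilon H$, where $z=\sum\lambda_jv_j$ and $H=\sum\lambda_jh_j>0$. The optimality condition reads
\[
2\ip{z}{v_j}-\epsilon h_j\ge2\|z\|^2-\epsilon H,\qquad j\in J .
\]
Suppose that $\|z\|^2>\epsilon H$. Then (\ref{cap}) holds on $J$ for the vector $z/\epsilon$, with
$\delta=(2\|z\|^2-\epsilon H)/\epsilon>\|z\|^2/\epsilon$. Since $t_j>1$ on $J$, Proposition~\ref{p:count} applies with $1$ in place of $\tau$. It gives $|J|<4/\epsilon=|J|$, which is absurd. Hence
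\begin{equation}\label{short}
\|z\|^2\le4H/|J| .
\end{equation}

Averaging (\ref{cross}) with the weights $\lambda_j$, we obtain
\begin{equation}\label{avg}
-2B\ip{z}{v_k}\ge H+\tfrac45h_k,\qquad k\in K .
\end{equation}
This is (\ref{cap}) on $K$ for the vector $-\frac54Bz$ and $\delta=\frac54H$. Proposition~\ref{p:count} gives $|K|\le5B^2\|z\|^2/(\tau H)$, and a) follows from (\ref{short}). Finally, for any one $k\in K$, (\ref{avg}) implies
\[
2B\|z\|\sqrt{\sigma_k}\ge H+\tfrac45\sigma_k\ge2\sqrt{\tfrac45H\sigma_k}\,.
\]
Thus $B^2\|z\|^2\ge\frac45H$, and b) follows from (\ref{short}).
\end{proof}

We can now prove the main result.

\begin{theorem}\label{t:main}
Let $A$ be symmetric and definite. Let $0<\tau\le1$ and $T\ge2$, and let the normalized mixing parameters (\ref{norm}) be arbitrary numbers in $[\tau,T]$. Assume one of the following conditions, and define $p$ accordingly:
\begin{enumerate}
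\item[(i)] $m\ge18(T-1)/\sqrt\tau$, \quad $p=2\lfloor(T-1)\sqrt{20/\tau}\rfloor+1$;
\item[(ii)] $m\ge5(T-1)^2$, \quad $p=\lfloor5(T-1)^2\rfloor+1$.
\end{enumerate}
Then $[\tau,T]$ is $m$-stable for $A$. Anderson mixing of depth $m$ converges to $x^*$ from every starting point and every prescribed history, with
\begin{equation}\label{rate}
\|r_{n+1}\|\le2(T-1)^2\Big(1+\frac{\tau}{5\,\cond(A)}\Big)^{-n/(2p)}\|r_0\|,\qquad n\ge0 .
\end{equation}
\end{theorem}
\begin{proof}
Let $B$ and $\eta$ be as in Proposition~\ref{p:sep}, and consider any $m$-admissible sequences. We have $\|I-t_nS\|\le B$, so $\|r_{n+1}\|^2\le B^2s_n$. By Proposition~\ref{p:basic} a), $s_n\le\|r_0\|^2$ for $n\le m$.

(i) Write $p=2q-1$. Then $q^2>20B^2/\tau$ and $4(q-1)\le4B\sqrt{20/\tau}\le m$. Divide the indices into blocks $\{ip,\dots,ip+p-1\}$, $i\ge0$, and let $E_i$ be the median of $s_n$ over block $i$. The union of two consecutive blocks is linked, since $2p-1=4q-3\le m+1$. Choose $q$ indices $J$ in block $i$ with $\max_Js_j=E_i$, and $q$ indices $K$ in block $i+1$ with $\min_Ks_k=E_{i+1}$. Part a) of Proposition~\ref{p:sep} is violated by these sets, so (\ref{fail}) is false. This means that
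\[
(1+\eta)E_{i+1}\le E_i ,\qquad\mbox{and hence}\qquad E_i\le(1+\eta)^{-i}\|r_0\|^2 .
\]
If $n$ lies in block $i\ge1$, pick $j$ in block $i-1$ with $s_j=E_{i-1}$. Then $s_n\le\|r_{j+1}\|^2\le B^2E_{i-1}$. Since $i>n/p-1$, we obtain
\[
s_n\le B^2(1+\eta)^{2-n/p}\|r_0\|^2 .
\]
This also holds in block $0$. As $1+\eta\le2$, (\ref{rate}) follows.

(ii) Here $5B^2<p\le m+1$. For $n\ge p$ take $J=\{n-p,\dots,n-1\}$ and $K=\{n\}$. Part b) of Proposition~\ref{p:sep} is violated, so $(1+\eta)s_n\le\max_Js_j$. By induction, $s_n\le(1+\eta)^{-\lfloor n/p\rfloor}\|r_0\|^2$, which implies (\ref{rate}).
\end{proof}

In particular, any rule for choosing the mixing parameters becomes convergent once $t_n$ is clipped to $[1,T]$, provided that $m\ge18(T-1)$. The constants in Theorem~\ref{t:main} are too large to be useful for short histories. The next theorem covers two cases in which, by Section~\ref{s:ex}, the threshold is exact.

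\begin{theorem}\label{t:exact}
Let $A$ be symmetric and definite, and let $m\ge1$. The following intervals are $m$-stable for $A$:
\begin{enumerate}
\item[(i)] $[t-\delta,t+\delta]$, if $0<t<m+2$ and $0\le\delta<\min\{t,\,(m+2-t)/(m+1)\}$;
\item[(ii)] $[\tau,T]$, if $0<\tau\le T<3$.
\end{enumerate}
In particular, Anderson mixing of depth $m$ converges to $x^*$ whenever $t_n$ tends to a limit in $(0,m+2)$.
\end{theorem}
\begin{proof}
(i) Put $V_n=\sum_{i=0}^m(i+1)(m+1-i)s_{n+i}$. Add (\ref{sym}) over all pairs $j<k$ in $\{n,\dots,n+m+1\}$. The left sides add up to
\[
\sum_{i=0}^{m+1}(m+1-2i)s_{n+i}=V_n-V_{n+1}.
\]
Let $\Sigma$ and $w$ be the sums of $\sigma_j$ and of $v_j$ over this set. Replacing $t_j$ by $t$ changes the right side of (\ref{sym}) by at most $\delta(\sigma_j+\sigma_k)$. Hence
\[
V_n-V_{n+1}\ge(m+2-t)\Sigma+(t-1)\|w\|^2-(m+1)\delta\Sigma .
\]
Since $0\le\|w\|^2\le(m+2)\Sigma$, the right side is at least $c\Sigma$, where
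\[
c=\min\{m+2-t,\,(m+1)t\}-(m+1)\delta>0 .
\]
Moreover, $\Sigma\ge4\ell V_n/(m+2)^2$. Thus $V_{n+1}\le(1-4c\ell/(m+2)^2)V_n$. The claim follows because $s_n\le V_n$ and $s_0,\dots,s_m\le\|r_0\|^2$.

(ii) We may assume $\tau\le1$ and $B=T-1\in[1,2)$. Label three consecutive indices $0,1,2$. If $\ip{v_1}{v_2}\ge0$, Proposition~\ref{p:obtuse} gives $s_1-s_2\ge\tau\sigma_2$. Otherwise we may replace $t_1-1$ by $B$ in (\ref{sym}) for the pair $(1,2)$. Adding the inequalities for the three pairs, with $w=v_1+v_2$, we get
\[
2(s_0-s_2)\ge2\sigma_0+2(t_0-1)\ip{v_0}{w}+B\|w\|^2+(2-B)(\sigma_1+\sigma_2).
\]
The first three terms have a nonnegative sum, since $(t_0-1)^2\le B^2\le2B$. In both cases,
\[
\big(1+\ell\min\{\tau,(3-T)/2\}\big)s_2\le\max\{s_0,s_1\},
\]
and the claim follows by induction.
\end{proof}

\section{Convergence analysis in the nonsymmetric case}
Without symmetry, (\ref{pair}) controls $\ip{u_k}{Su_j}$ only for $k>j$. We compensate for this with the classical Fourier proof of Hilbert's inequality. In this section $A$ is definite, the sequences are $m$-admissible, and
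\[
0<\tau\le t_n\le T,\qquad\gamma=\min\{\ell,1/T\}.
\]

\begin{proposition}\label{p:hilbert}
If $K$ is linked and $0<\max_Ks_k\le(1+\gamma\tau)\min_Ks_k$, then $|K|\le e^{10/\gamma}$.
\end{proposition}
\begin{proof}
Renumber the elements of $K$ as $1,\dots,p$ in increasing order. For $j<k$ we have $s_j-s_k\le\frac12\gamma\tau(s_j+s_k)$. Dividing (\ref{pair}) by $t_j$ and using $\gamma\le1/t_j\le1/\tau$, we find
\[
\tfrac12\gamma(s_j+s_k)\ge\gamma\|u_j-u_k\|^2+2\ip{u_k}{Su_j},
\]
that is,
\begin{equation}\label{ns}
\tfrac12\gamma(s_j+s_k)\le-2\ip{u_k}{(S-\gamma I)u_j}.
\end{equation}
Write $S-\gamma I=P+Q$, with $P$ symmetric and $Q$ skew-symmetric. Then $0\preceq P\preceq I$ and $\|Q\|\le1$. Let $\Gamma$ be the $p\times p$ matrix with $\Gamma_{kj}=1/(k-j)$ for $k>j$ and zeros elsewhere. The Toeplitz matrices $\Gamma+\Gamma^T$ and $\Gamma-\Gamma^T$ have the symbols $-2\log|1-e^{{\rm i}\phi}|$ and ${\rm i}(\pi-\phi)$ on $(0,2\pi)$. Therefore
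\[
\Gamma+\Gamma^T\succeq-(2\log2)I,\qquad\|\Gamma-\Gamma^T\|\le\pi .
\]
Multiply (\ref{ns}) by $\Gamma_{kj}$ and add over $j<k$. For each $j$ we have $\sum_{k\ne j}|k-j|^{-1}\ge\log p$. With $U=(u_1,\dots,u_p)\ne0$, it follows that
\[
\tfrac12\gamma\log p\,\|U\|^2\le-\ip{U}{\big((\Gamma+\Gamma^T)\otimes P+(\Gamma-\Gamma^T)\otimes Q\big)U}\le(2\log2+\pi)\|U\|^2 .
\]
Since $2\log2+\pi<5$, we have $\log p\le10/\gamma$.
\end{proof}

\begin{theorem}\label{t:nonsym}
Let $A$ be definite, let $0<\tau\le T$, and put $\gamma=\min\{\ell,1/T\}$ and
\[
m_0=\left\lceil\frac{2\log(2+2T)}{\log(1+\gamma\tau)}\right\rceil\big\lfloor e^{10/\gamma}\big\rfloor .
\]
If $m\ge m_0$, then $[\tau,T]$ is $m$-stable for $A$. For arbitrary $t_n\in[\tau,T]$ and every initial history, Anderson mixing of depth $m$ satisfies
\[
\|r_{n+1}\|\le(1+T)\,2^{-\lfloor n/(m_0+1)\rfloor}\|r_0\|,\qquad n\ge0 .
\]
\end{theorem}
\begin{proof}
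We claim that for each $i$ there is $k\in\{i,\dots,i+m_0\}$ with $\|u_k\|\le R/(2+2T)$, where $R=\|r_i\|$. Otherwise, by Proposition~\ref{p:basic} a), all $m_0+1$ values $s_k$ lie in $(R^2/(2+2T)^2,R^2]$. This interval is covered by $\lceil2\log(2+2T)/\log(1+\gamma\tau)\rceil$ intervals whose endpoints have ratio $1+\gamma\tau$. By Proposition~\ref{p:hilbert}, each of them contains $s_k$ for at most $\lfloor e^{10/\gamma}\rfloor$ of these indices, which is a contradiction.

For such $k$ we have $\|r_{k+1}\|\le\|r_i\|/2$. Hence there are indices $0=i_0<i_1<\cdots$, with gaps at most $m_0+1$, such that $\|r_{i_j}\|\le2^{-j}\|r_0\|$. If $i_j\le n<i_{j+1}$, then $j\ge\lfloor n/(m_0+1)\rfloor$ and $\|r_{n+1}\|\le(1+T)\|u_n\|\le(1+T)\|r_{i_j}\|$.
\end{proof}

With additional depth, some of the parameters can be left entirely free, in both size and sign, as they are when $m=\infty$.

\begin{corollary}
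Let $\mathcal I$ be $m'$-stable for $A$, and apply Anderson mixing of depth $m\ge m'$ to (\ref{lin}). Suppose that any $m+1$ consecutive indices include at least $m'+1$ indices $n$ with $t_n\in\mathcal I$. The other parameters may be any real numbers. Then $\bar x_n\to x^*$. If the parameters are bounded, then also $x_n\to x^*$.
\end{corollary}
\begin{proof}
Let $n_0<n_1<\cdots$ be the indices with $t_n\in\mathcal I$. Then $n_{m'}\le m$ and $n_{j+m'+1}-n_j\le m+1$. Hence the sequences $r'_0=r_0$, $r'_{j+1}=r_{n_j+1}$, $u'_j=u_{n_j}$ are $m'$-admissible, and $r_{n_j+1}\to0$. Every window after step $m$ contains one of these residuals, so $u_n\to0$ by Proposition~\ref{p:basic} a). Finally, $u_n=A\bar x_{n+1}+b$ and $x_{n+1}=\bar x_{n+1}+\beta_nu_n$.
\end{proof}

\section{Anderson acceleration with too short a history}\label{s:ex}
The examples in this section are runs of the ordinary method, with $\Lambda=\infty$, in dimension $N=m+1$. We use the following fact repeatedly. If the $m+1$ vectors $r_i$ of the window are linearly independent and $u\ne0$ satisfies $\ip{u}{r_i}=\|u\|^2$ for all of them, then $u$ is the predicted residual. Indeed, their affine hull is the hyperplane through $u$ orthogonal to $u$.

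\begin{theorem}\label{t:sharp}
Let $m\ge1$. In each of the following cases Anderson mixing of depth $m$ has an eventually periodic run whose residuals do not tend to zero.
\begin{enumerate}
\item[(i)] $A=-I$, $t_n\equiv m+2$, and the history is suitably prescribed.
\item[(ii)] $T>m+2$ is given, $A$ is a suitable symmetric definite matrix, and the run starts from a single point. All $t_n$ are positive, and $t_n=t<T$ is constant for $n>m$.
\item[(iii)] $m$ is odd, $A$ is a suitable normal matrix with $A+A^T=-2I$, $\beta_n\equiv1$, and the history is suitably prescribed. Here $t_n=1/\ell\le\frac2\pi\log(m+2)+3$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let the window consist of $m+1$ vertices of a regular simplex in $\R^{m+1}$ centered at $0$. The predicted residual is their centroid, which is $-1/(m+1)$ times the missing vertex. Since $I-t_nS=-(m+1)I$, the next residual is that vertex. The run cycles through the vertices.

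\smallskip
(ii) We perturb (i) in three steps.

\emph{Step 1: a criterion for periodicity.} Let $M=I-tS$ be symmetric negative definite, with $\tr(-M)^{-1}=1$. Suppose that a run with the constant parameter $t$ has $N$ consecutive predicted residuals $u_1,\dots,u_N$ that are linearly independent and have the same squared norm $s$. We show that it is periodic from then on.

Put $w_j=(-M)^{1/2}u_j$. Equality in (\ref{adm}) gives $\ip{w_j}{w_k}=-s$ for $j\ne k$. Define $w_{N+1}$ by $\ip{w_{N+1}}{w_j}=-s$ for $j\le N$, and put $u_{N+1}=(-M)^{-1/2}w_{N+1}$. The vectors $(w_j,\sqrt s)$ form an orthogonal basis of $\R^{N+1}$. With $\lambda_j=1/(\|w_j\|^2+s)$, this means that
\[
\sum_{j=1}^{N+1}\lambda_jw_jw_j^T=I,\qquad\sum_{j=1}^{N+1}\lambda_jw_j=0,\qquad s\sum_{j=1}^{N+1}\lambda_j=1 .
\]
By the first two identities, any $N$ of the $w_j$ are linearly independent. By the first and the third, $\sum\lambda_j\|u_j\|^2=\tr(-M)^{-1}=s\sum\lambda_j$, so $\|u_{N+1}\|^2=s$. Thus $\ip{u_k}{Mu_j}=\|u_k\|^2$ for all $j\ne k$, and the predicted residuals cycle through $u_1,\dots,u_{N+1}$.

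\emph{Step 2: the case $M=-NI$.} For a linearly independent window, let $y_i$, $0\le i\le m$, be the inverse squared distance from $0$ to the affine hull $F_i$ of its $i+1$ newest vectors. The predicted residual $u$ has $\|u\|^2=1/y_m$. If $y_{m-1}<y_m$, the next window is again linearly independent, and its values are
\begin{equation}\label{flag}
y_0'=\frac{y_m}{N^2},\qquad y_{i+1}'=\frac{y_m}{N^2}\Big(1+\frac{(N+1)^2y_i}{y_m-y_i}\Big),\quad0\le i<m .
\end{equation}
To see this, let $z$ be the point of $F_i$ nearest to $0$. Both $z$ and $u$ are orthogonal to the directions of $F_i$. The nearest point of the affine hull of $F_i$ and $-Nu$ therefore lies on the line through $z$ and $-Nu$. Its distance from $0$ is found from $z-u\perp u$ and $\|z-u\|^2=1/y_i-1/y_m$. Note that (\ref{flag}) can be solved smoothly for $y$ in terms of $y'$.

The window in (i) gives a strictly increasing vector $y^*$ that is fixed by (\ref{flag}). A window of orthogonal vectors with lengths $l_0,\dots,l_m$, from oldest to newest, has $y_i=\sum_{j=m-i}^ml_j^{-2}$. The map $l\mapsto y$ is thus a diffeomorphism onto the positive, strictly increasing vectors. Let $l^*$ correspond to $y^*$.

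Let $\Phi(l)\in\R^N$ list the squared norms of the first $N$ predicted residuals generated from this window. All entries of $\Phi(l^*)$ are equal. These predicted residuals satisfy $\ip{u_j}{u_k}=-s_k/N$ for $j<k$. Hence $\Phi(l)$ determines their Gram matrix, and so it determines the vector $y$ after $N$ steps. Inverting (\ref{flag}) $N$ times recovers $l$. Therefore $\Phi$ has a smooth left inverse near $l^*$, and $\Phi'(l^*)$ is nonsingular.

\emph{Step 3: starting from one point.} Let $D={\rm diag}(0,1,\dots,m)$, $S=I-\epsilon D$, $A=-S$ and $r_0=(1,\dots,1)^T$, with $\epsilon>0$ small. Let $t=t(\epsilon)$ be the solution near $m+2$ of $\tr(tS-I)^{-1}=1$. As $\epsilon\to0$, we have $t\to m+2$ and $M=I-tS\to-NI$.

For $n\le m$ nothing has left the window. By \cite{PE}, $u_n$ is the $n$th GMRES residual, whatever nonzero parameters are used. It is nonzero because $r_0$ has grade $N$. Let $e_0(\epsilon),\dots,e_m(\epsilon)$ be obtained by orthonormalizing $r_0,Dr_0,\dots,D^mr_0$ in the inner product $\ip{\cdot}{S\,\cdot}$. These vectors are continuous at $\epsilon=0$, where they are orthonormal. The GMRES orthogonality conditions give $u_n=c_n(\epsilon)e_n(\epsilon)$, with $c_n$ continuous and nonzero for small $\epsilon>0$. After changing signs we may assume $c_n>0$.

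Choose $t_n=l_n/(\xi c_n)$ for $n\le m$, where $\xi>0$. The window at step $m+1$, multiplied by $\xi$, is
\[
\xi r_{n+1}=\xi u_n-l_nSe_n(\epsilon),\qquad0\le n\le m .
\]
Since $\|u_n\|\le\|r_0\|$, it tends to the orthogonal window $(-l_ne_n(0))$ as $\epsilon,\xi\to0$. The iteration is homogeneous, and near this window its next $N$ steps depend smoothly on the window and on $M$. By Step 2 and the implicit function theorem, for small $\epsilon$ and $\xi$ there is $l$ near $l^*$ for which $u_{m+1},\dots,u_{2m+1}$ have equal norms. They are linearly independent by continuity. Step 1 applies, and $t<T$ for small $\epsilon$.

\smallskip
(iii) Put $L=m+2$ and identify $\R^{m+1}$ with $\mathbb C^{(L-1)/2}$. We use the nodes and weights of Szeg\H{o}'s extremal problem for conjugate trigonometric polynomials \cite{Sz}:
\[
\phi_j=\frac{(2j-1)\pi}{L},\quad\nu_j=\cot\frac{\phi_j}2,\quad1\le j\le\frac{L-1}2,\qquad y=\frac2L\sum_j\nu_j .
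\]
For $1\le d\le L-1$, sum the identity
\[
\cot(\phi/2)\sin d\phi=1+2\sum_{k=1}^{d-1}\cos k\phi+\cos d\phi
\]
over the $L$ angles $\pm\phi_j$ and $\pi$. This gives $\sum_j\nu_j\sin d\phi_j=L/2$.

Let $M$ be multiplication by ${\rm i}y$, let $A=M-I$, and put $u_n=(\sqrt{\nu_j}\,e^{{\rm i}n\phi_j})_j$ and $r_{n+1}=Mu_n$ for all integers $n$. Then
\[
\ip{u_n}{Mu_{n-d}}=y\sum_j\nu_j\sin d\phi_j=\|u_n\|^2,\qquad1\le d\le m+1 .
\]
These $m+1$ vectors $Mu_{n-d}$ are linearly independent over $\R$, because a nonzero real polynomial of degree at most $m$ cannot vanish at the $m+1$ points $e^{\pm{\rm i}\phi_j}$. Hence $(r_n)$ is a periodic run of the method with $\beta_n\equiv1$. Finally, $t_n=1/\ell=\sqrt{1+y^2}\le1+y$, and
\[
y\le\frac4\pi\sum_j\frac1{2j-1}\le\frac2\pi\log L+\frac4\pi .
\]
\end{proof}

By (i), the conclusion of Theorem~\ref{t:main} requires $m>T-2$, and the thresholds $m+2$ and (for $m=1$) $3$ in Theorem~\ref{t:exact} are exact. By (ii), these thresholds cannot be raised by insisting on a single starting point, as long as finitely many parameters are unrestricted. In (iii), with $\tau=T=t_n$, the method fails although $m+2\ge\exp(\frac\pi2(\gamma^{-1}-3))$. The exponential dependence on $1/\gamma$ in Theorem~\ref{t:nonsym} therefore cannot be removed.

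\section{Anderson acceleration with bounded coefficients on nonlinear problems}
The local theorems of \cite{TK,CK} assume bounded coefficients and a contractive map. Since $m$-stability concerns all admissible sequences, it can replace the second assumption.

\begin{theorem}
Let $f(x^*)=0$, and let $f$ be differentiable at $x^*$ with a definite Jacobian $A$. Let $\mathcal I$ be $m$-stable for $A$, for instance by Theorem~\ref{t:main}, \ref{t:exact} or \ref{t:nonsym}, and let $1\le\Lambda<\infty$. Then there is a neighborhood of $x^*$ from every point of which Anderson mixing of depth $m$ converges $r$-linearly to $x^*$, for every choice of parameters with $t_n\in\mathcal I$.
\end{theorem}
\begin{proof}
Assume $x^*=0$, and let $\rho_n=\max_{0\le i\le m_n}\|x_{n-i}\|$. The coefficients and the parameters are bounded. Hence, uniformly as $\rho_n\to0$,
\begin{equation}\label{nl}
u_n=A\bar x_{n+1}+o(\rho_n),\quad\rho_{n+1}\le C\rho_n,\quad f(x_{n+1})=(I-t_nS)u_n+o(\rho_n).
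\end{equation}
Choose $L>m$ such that all $m$-admissible sequences with parameters in $\mathcal I$ satisfy $\|r_i\|\le\|r_0\|/(3\,\cond(A))$ for $i\ge L-m$. We claim that $\rho_{n+L}\le\rho_n/2$ whenever $\rho_n$ is sufficiently small. Together with (\ref{nl}), this proves the theorem.

If the claim is false, there is a sequence of runs and indices $n$ with $\rho_n\to0$ and $\rho_{n+L}>\rho_n/2$. Shift $n$ to $0$ in each run, and divide the iterates, the residuals and the predicted residuals by $\rho_0$. Along a subsequence, these vectors and the parameters converge up to index $L$. The limits satisfy $r_i=Ax_i$. By (\ref{nl}) and the optimality condition of step 1, they also satisfy (\ref{adm}) for $n<L$. Setting $u_n=0$ and $r_{n+1}=0$ for $n\ge L$ makes them $m$-admissible. Since $\|r_0\|\le\|A\|$, the choice of $L$ gives $\|x_i\|\le1/3$ for $L-m\le i\le L$. But one of these limits has norm at least $1/2$, which is a contradiction.
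\end{proof}

The theorem also applies to any run of the ordinary method that starts in this neighborhood and whose coefficients satisfy $\sum_i|\alpha_i|\le\Lambda$. It is a local statement. For the failure of global convergence on nonlinear problems, see \cite{QLD}.

\end{document}
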